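\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Instance-Optimal Estimation of Fidelity to a Reference Quantum State}
\author{Claude}
\date{Autonomous unpublished manuscript}
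\maketitle

\begin{abstract}
For \emph{every} known reference state $\sigma$ and every $n$, we determine up to a universal constant factor the smallest error with which $n$ samples of an unknown state reveal its fidelity to $\sigma$. The answer is an explicit functional of the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\sigma$. At small additive error $\eps$, it gives the sample complexity
\[
\Theta\bigg(\frac1{\eps^2}\Big(\sum_i\frac{\sqrt{i\lambda_i}}{\log(2i)}\Big)^2\bigg).
\]
If the unknown state has rank at most $s\ge2$, the same formulas hold with the spectrum cut off at $i=s$. The best previous reference-dependent upper and lower bounds, due to Lee and Jo (2026), can be polynomially far apart. As consequences, we obtain the exact rate for every power-law spectrum, and we improve the $O(r^2/\eps^2)$ bound of Wang (2026) for rank-$r$ references to the optimal order.
\end{abstract}

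\tableofcontents

\section{Introduction}

The fidelity \cite{Uhl76,Joz94} of two quantum states is
\[
\F(\rho,\sigma)=\tr\sqrt{\sqrt\sigma\rho\sqrt\sigma}=\|\sqrt\sigma\sqrt\rho\|_1 .
\]
It is commonly used to compare a state $\rho$ prepared by a device with a target $\sigma$ whose description is known. The number of samples of $\rho$ that this comparison takes has been studied in two ways.

\begin{itemize}
\item \emph{In terms of rank.} Following work on two unknown states \cite{GP22,UNWT25}, Wang \cite{Wan26a} proved the bounds $O(r^2/\eps^2)$ and $\Omega(r/\eps^2)$ for additive error $\eps$ and a known reference of rank $r$. Lowe and Tan \cite{LT26} obtained $O(r^2/\eps^2)$ for two unknown states of rank at most $r$. Nearly quadratic lower bounds were then found by Lee and Jo \cite{LJ26} and by Wang \cite{Wan26b}. The stronger one \cite{Wan26b} is $\Omega(r^2/\max\{(\eps\log r)^2,(\eps\log r)^4\})$. Lee and Jo also showed that $O(\min\{r,s\}^2/\eps^2)$ samples suffice if $\rho$ has rank at most $s$.

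\item \emph{In terms of the spectrum} $\lambda_1\ge\lambda_2\ge\cdots$ of $\sigma$. Lee and Jo \cite[Theorem 1.3]{LJ26} proved the upper bound $O(k(\sum_{i\le k}\sqrt{\lambda_i})^2/\eps^2)$ whenever $\sum_{i>k}\lambda_i\le\eps^2/16$. They proved the lower bound $\Omega(k^3\lambda_k/(\eps^2\log^4k))$ for large $k$ with $\eps\le c\sqrt{k\lambda_k}$. These bounds nearly match for some spectra, but not in general. For $\lambda_i\propto i^{-3}$, they read $O(\eps^{-3})$ and $\Omega(\eps^{-2})$.
\end{itemize}

Since the reference is known, it is natural to ask for the optimal cost for each reference separately. Results of this kind are called \emph{instance-optimal}. They are known for classical identity testing \cite{VV17} and, up to logarithmic factors, for quantum state certification \cite{CLO22,OW25}. We prove one for fidelity estimation, with no logarithmic loss.

\subsection{Main results}

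\begin{problem}\label{prob}
We are given the description of a state $\sigma=\sum_{i=1}^d\lambda_i\proj i$ with $\lambda_1\ge\dots\ge\lambda_d\ge0$, an integer $2\le s\le d$, and samples of an unknown state $\rho$ of rank at most $s$. The goal is to output a number within $\eps$ of $\F(\rho,\sigma)$ with probability at least $2/3$. Collective measurements are allowed.
\end{problem}

Taking $s=d$ places no restriction on $\rho$. Let $\mathsf S(\sigma,s,\eps)$ be the sample complexity of \cref{prob}, and let $\mathsf E_n(\sigma,s)$ be the infimum of the errors $\eps$ achievable with $n$ samples. Put
\[
J=\lfloor\log_2s\rfloor+1,\qquad m_j=2^{j-1},\qquad \ell_j=\lambda_{m_j}\qquad(1\le j\le J),
\]
and define
\begin{align}
\psi_j(N)&=\min\bigg\{\sqrt{m_jN},\ \frac{m_jN^{1/4}}{j},\ \frac{m_j^{3/2}}{j}\bigg\},\label{eq:psi}\\
\Phi_n(\sigma,s)&=\frac1{\sqrt n}\max\bigg\{\sum_{j=1}^J\sqrt{\ell_j}\,\psi_j(N_j)\ :\ N_j\ge0,\ \sum_{j=1}^JN_j\le n\bigg\}.\label{eq:Phi}
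\end{align}
One may read $N_j$ as the number of samples that fall into the $j$-th dyadic block of eigenvectors of $\sigma$, with an adversary choosing the allocation.

\begin{theorem}[Instance-optimal fidelity estimation, \cref{thm:upper,thm:lower} combined]\label{thm:main}
There are universal constants $c,C>0$ such that, for every $d$-dimensional state $\sigma$, every $2\le s\le d$ and every $n\ge1$,
\[
c\,\Phi_n(\sigma,s)\le\mathsf E_n(\sigma,s)\le C\,\Phi_n(\sigma,s).
\]
\end{theorem}

The assumption $s\ge2$ is needed, because all pure states have the same fidelity to $I/d$. \cref{thm:main} determines $\mathsf S$ for every reference up to a constant rescaling of $\eps$. The next three corollaries, proved in \cref{sec:eval}, determine it up to a constant factor. In the first two, $r$ is the rank of $\sigma$ and $q=\min\{r,s\}$.

\begin{corollary}[Small error]\label{cor:small}
Let $H=\sum_{i\le q}\sqrt{i\lambda_i}/\log(2i)$. Then $\mathsf S(\sigma,s,\eps)=O(1+H^2/\eps^2)$ for all $\eps>0$. Moreover, $\mathsf S(\sigma,s,\eps)=\Theta(H^2/\eps^2)$ for $\eps\le c'H/q$, where $c'>0$ is universal.
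\end{corollary}

\begin{corollary}[Worst case under rank bounds]\label{cor:rank}
For $0<\eps<1$,
\[
\mathsf S(\sigma,s,\eps)=O\bigg(\frac{q^2}{\max\{(\eps\log 2q)^2,(\eps\log 2q)^4\}}\bigg).
\]
For $\eps$ below a universal constant, this is tight when $\sigma$ is maximally mixed on $q$ dimensions.
\end{corollary}

This improves the upper bounds of \cite{Wan26a,LJ26} and meets the lower bound of \cite{Wan26b}. For a maximally mixed reference and constant $\eps$, the rate was already derived in \cite{LJ26} from optimal spectrum estimation \cite{BST26}.

\begin{corollary}[Power laws]\label{cor:power}
Fix $\alpha>1$ and let $\lambda_i\propto i^{-\alpha}$. For sufficiently small $\eps$ and $d\ge\eps^{-3/(\alpha-1)}$, the order of $\mathsf S(\sigma,d,\eps)$ is given by the last column of \cref{tab}, with constants depending only on $\alpha$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Sample complexity for $\lambda_i\propto i^{-\alpha}$, with $L=\log(1/\eps)$. The earlier bounds follow from \cite[Theorem 1.3]{LJ26}. For every $\alpha>2$, the upper bound improves by a power of $1/\eps$.}
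\label{tab}
\medskip
\begin{tabular}{cccc}
\toprule
Exponent & Earlier upper bound & Earlier lower bound & This paper ($\Theta$)\\
\midrule
$1<\alpha<2$ & $\eps^{-4/(\alpha-1)}$ & $\eps^{-4/(\alpha-1)}L^{-4}$ & $\eps^{-4/(\alpha-1)}L^{-4}$\\
$\alpha=2$ & $\eps^{-4}L^2$ & $\eps^{-4}L^{-4}$ & $\eps^{-4}L^{-4}\log^3L$\\
$2<\alpha<3$ & $\eps^{-2\alpha/(\alpha-1)}$ & $\eps^{-4/(\alpha-1)}L^{-4}$ & $(\eps L)^{-4/(\alpha-1)}$\\
$\alpha=3$ & $\eps^{-3}$ & $\eps^{-2}$ & $\eps^{-2}\log^2L$\\
$\alpha>3$ & $\eps^{-2\alpha/(\alpha-1)}$ & $\eps^{-2}$ & $\eps^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Applications to tolerant certification and query complexity}

Tolerant certification \cite{Wan26a} asks whether $\F(\rho,\sigma)\le t-\eps$ or $\F(\rho,\sigma)\ge t+\eps$. By \cref{thm:main}, $n$ samples suffice for every threshold $t$ when $\eps>C\Phi_n(\sigma,s)$. By \cref{thm:lower}, they do not suffice for some $t$ when $\eps\le c\Phi_n(\sigma,s)$.

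Sample-to-query lifting \cite{TWZ25,CWZ25} states that a promise problem on states with sample complexity $S$ needs $\Omega(\sqrt S)$ queries to a circuit preparing a purification. Applied to this threshold problem, it gives the reference-dependent query lower bound $\Omega(H/\eps)$ for fidelity estimation in the small-error range of \cref{cor:small}.

\subsection{Techniques}

\subsubsection{Upper bound: a separate resolution for each block}

The fidelity is the sum of the singular values of $\sqrt\sigma\sqrt\rho$. Following the classical approach to nonsmooth functionals \cite{JVHW15,WY16}, we replace $|y|$ by a smooth function and estimate the smoothed quantity without bias. Finer smoothing lowers the bias and raises the variance.

The right resolution differs across the spectrum of $\sigma$. However, the fidelity is not a sum over blocks, because $\rho$ has coherences between them. We therefore remove the blocks of $\sigma$ one at a time, \emph{largest eigenvalues first}, and write the fidelity as a telescoping sum. The $j$-th removal has rank $O(m_j)$, which bounds the bias of the $j$-th difference in any dimension. After summation by parts, the $j$-th resolution is applied only to the part of $\sigma$ from block $j$ onward. That part is light, so it tolerates fine smoothing. A dimension-free variance bound weighted by the reference (\cref{lem:var}) makes this precise. The resolutions are chosen from a preliminary measurement of the weights of $\rho$ on the blocks.

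Several ingredients come from earlier work. Unbiased observables and their variance decomposition are due to Gu\c{t}\u{a} and Butucea \cite{GB10}. For entropy and trace distance, Chen, Gao and Wang \cite{CGW26a,CGW26b} expressed the terms of that decomposition through scalar derivatives and sums of cycles, and proved the cycle-counting bound that we use. Their trace distance estimator also uses a rank bound on the approximation error and a telescoping sum with scale-dependent degrees. What we add is the weighted variance bound, the decomposition along the reference, and the choice of resolutions.

\subsubsection{Lower bound: all blocks at once}

We place independent hard instances in the blocks simultaneously. Each uses a Poissonized form of Wang's Haar-random moment encoding \cite{Wan26b}, and is embedded by the filtering channel of Lee and Jo \cite[Section 4.1]{LJ26}. The distinguishing advantages of the blocks form a convergent series, while their fidelity gaps add up. This produces the full sum in \eqref{eq:Phi}, which the rows $\alpha=2$ and $\alpha=3$ of \cref{tab} require.

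\subsection{Discussion}

Our results concern the number of samples. The estimator uses a collective measurement, and we do not bound its running time. Two questions remain open here.
\begin{itemize}
\item Can the error $O(\Phi_n)$ be reached by efficient circuits?
\item What replaces $\Phi_n$ for single-copy measurements, or when $\sigma$ is also given only through samples?
\end{itemize}

\section{Preliminaries}

\paragraph{Notation.} Logarithms are natural unless a base is shown. We write $\|\cdot\|_p$ for Schatten norms, $\preceq$ for the positive semidefinite order, and $\T(\rho,\rho')=\frac12\|\rho-\rho'\|_1$. A test between two equally likely states succeeds with probability at most $(1+\T)/2$. Comparing the entries of \eqref{eq:psi} gives
\begin{equation}\label{eq:regimes}
\psi_j(N)=\begin{cases}\sqrt{m_jN},&N\le m_j^2/j^4,\\ \frac{m_j}{j}\min\{N^{1/4},\sqrt{m_j}\},&N\ge m_j^2/j^4.\end{cases}
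\end{equation}
Each $\psi_j$ is nondecreasing, and $\psi_j(tN)\le\sqrt t\,\psi_j(N)$ for $t\ge1$. The choice $N_1=n$ shows that $\Phi_n(\sigma,s)\ge\sqrt{\lambda_1/n}$.

\subsection{Poissonized samples and unbiased observables}

For $R\succeq0$, define the state
\[
\Gamma(R)=e^{-\tr R}\bigoplus_{k\ge0}\frac{R^{\otimes k}}{k!}.
\]
It consists of $\Poi(\tr R)$ copies of $R/\tr R$.

Call $f\colon\mathbb C^{d\times d}\to\mathbb C$ \emph{real entire} if it is entire and takes real values on Hermitian matrices. Let $D^kf(R)$ be the unique operator on $(\mathbb C^d)^{\otimes k}$ that commutes with permutations of the factors and satisfies
\[
\frac{d^k}{dt^k}f(R+tE)\Big|_{t=0}=\tr\big(D^kf(R)\,E^{\otimes k}\big)\quad\text{for all }E.
\]
It is Hermitian when $R$ is. With $\tilde f(E)=e^{\tr E}f(E)$, define the observable $O_f=\bigoplus_{k\ge0}D^k\tilde f(0)$, which depends only on $f$. The following is a Poisson version of the variance decomposition in \cite{GB10}.

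\begin{lemma}\label{lem:obs}
Let $f$ be real entire and $R\succeq0$. Suppose that
\[
\sd_R(f)^2:=\sum_{k\ge1}\frac1{k!}\tr\big((D^kf(R))^2R^{\otimes k}\big)<\infty.
\]
Then the outcome of measuring $O_f$ on $\Gamma(R)$ has mean $f(R)$ and variance $\sd_R(f)^2$. Moreover, $\sd_R$ is subadditive in $f$.
\end{lemma}

\begin{proof}
Let $G\in\mathbb C^{d\times d}$ have density proportional to $e^{-\|G\|_2^2}$. Homogeneous polynomials in $G$ of different degrees are orthogonal. Wick's formula gives $\E|\tr(BG^{\otimes k})|^2=k!\|B\|_2^2$ whenever $B$ commutes with permutations. So for real entire $u$ and Hermitian $S$, Parseval's identity reads
\[
\E\big|u(S+G\sqrt R)\big|^2=\sum_{k\ge0}\frac1{k!}\tr\big((D^ku(S))^2R^{\otimes k}\big),
\]
with both sides in $[0,\infty]$. Use this with $(u,S)=(\tilde f,0)$, shift $G$ by $\sqrt R$, and use it again with $(u,S)=(f,R)$:
\[
\tr\big(O_f^2\Gamma(R)\big)=\E\Big[e^{2\operatorname{Re}\tr(G\sqrt R)-\tr R}|f(G\sqrt R)|^2\Big]=\E\big|f(R+G\sqrt R)\big|^2=f(R)^2+\sd_R(f)^2.
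\]
The mean therefore exists, and by Taylor's formula it equals $e^{-\tr R}\tilde f(R)=f(R)$. Finally, $\sd_R(f)$ is the Hilbert--Schmidt norm of $\bigoplus_{k\ge1}D^kf(R)\sqrt R^{\,\otimes k}/\sqrt{k!}$, which is linear in $f$.
\end{proof}

\subsection{Smoothing the absolute value}

We use the standard smoothing by the Jackson kernel.

\begin{lemma}\label{lem:smooth}
There is a universal constant $\beta$ such that, for every $\omega>0$, there is an even entire function $h_\omega$, real on $\mathbb R$ and with $h_\omega(0)=0$, satisfying:
\begin{enumerate}
\item $\sup_{\mathbb R}|h_\omega^{(k)}|\le\omega^{k-1}$ for all $k\ge1$;
\item on $[0,\infty)$, the function $b_\omega(y)=y-h_\omega(y)$ is nondecreasing, with values in $[0,\beta/\omega]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta$ have the probability density $\kappa(x)\propto(\sin(x/4)/x)^4$, and let $\beta=\E|\zeta|<\infty$. Define the even entire function $h$ by $h''=2\kappa$ and $h(0)=h'(0)=0$. For $y\ge0$ we have $h'(y)=\Pr[|\zeta|\le y]$. Hence $|h'|\le1$ and $y-h(y)=\E\min\{y,|\zeta|\}$. The Fourier transform of $\kappa$ is supported in $[-1,1]$ and bounded by $1$, so Fourier inversion gives $|h^{(k)}|\le2/\pi$ for $k\ge2$. Take $h_\omega(y)=h(\omega y)/\omega$.
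\end{proof}

If $g$ is even, entire and real on $\mathbb R$, then $g(y)=\varphi(y^2)$ with $\varphi$ entire. For $\tau\succeq0$, we define the real entire function
\[
f_{g,\tau}(R)=\tr\varphi(\sqrt\tau R\sqrt\tau).
\]
It is linear in $g$. For $R\succeq0$, it is the sum of $g$ over the singular values of $\sqrt\tau\sqrt R$.

\section{Upper Bounds}

For $j<J$, let $\Pi_j$ project onto the span of $\{|i\rangle:m_j\le i<2m_j\}$. Let $\Pi_J$ project onto the span of $\{|i\rangle:m_J\le i\le d\}$. These projectors sum to $I$, and $\Pi_j\sigma\preceq\ell_j\Pi_j$. We prove an error bound that also adapts to the unknown state.

\begin{theorem}\label{thm:upper}
There is a universal constant $C_1$ and an algorithm that, given $\sigma$, $s$ and $n$ samples of a state $\rho$ of rank at most $s$, outputs $\widehat\F$ such that, with probability at least $2/3$,
\[
|\widehat\F-\F(\rho,\sigma)|\le\frac{C_1}{\sqrt n}\bigg(\sqrt{\lambda_1}+\sum_{j=1}^J\sqrt{\ell_j}\,\psi_j\big(n\tr(\Pi_j\rho)\big)\bigg)\le2C_1\Phi_n(\sigma,s).
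\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{algorithm}[ht]
\caption{Instance-optimal estimation of $\F(\rho,\sigma)$}\label{alg}
\begin{algorithmic}[1]
\Require The description of $\sigma$, the rank bound $s$, the budget $n$, and samples of $\rho$.
\Ensure An estimate of $\F(\rho,\sigma)$.
\State Set $\nu=n/20$ and take two independent batches of $\Poi(\nu)$ samples.
\State Measure $\{\Pi_j\}$ on each sample of the first batch. Let $Z_j$ count outcome $j$, and set $\widehat N_j=2Z_j+10j$.
\State Keep the blocks in $\cK=\{j:\ell_j>0,\ \widehat N_j\ge m_j^2/j^4\}$. For $1\le j\le J+1$, set $\tau_j=\sum_{l\in\cK,\,l\ge j}\Pi_l\sigma$.
\State For $j\in\cK$, set
\[
\delta_j=\sqrt{\ell_j}\min\{\widehat N_j^{1/4},\sqrt{m_j}\},\qquad\Delta_j=\sum_{l\in\cK,\,l\ge j}\delta_l,\qquad\omega_j=\frac{j}{60\Delta_j}.
\]
\State Set $f=\sum_{j\in\cK}\big(f_{h_{\omega_j},\tau_j}-f_{h_{\omega_j},\tau_{j+1}}\big)$.
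\State Measure $O_f$ on the second batch and \textbf{return} the outcome divided by $\sqrt\nu$.
\end{algorithmic}
\end{algorithm}

We run \cref{alg}, returning $0$ if the two batches together need more than $n$ samples. By Markov's inequality this has probability at most $0.1$. We analyze the algorithm without this cutoff and add that probability at the end.

Put $R=\nu\rho$ and $N_j=\tr(\Pi_jR)$. The second batch is in the state $\Gamma(R)$, and $\|\sqrt\sigma\sqrt R\|_1=\sqrt\nu\,\F(\rho,\sigma)$. Since $s<2m_J$, every $j$ satisfies
\begin{equation}\label{eq:rank}
\min\{\operatorname{rank}\Pi_j,\operatorname{rank}R\}\le2m_j.
\end{equation}
Our aim is to bound both the bias and the standard deviation of the measurement by $O(\mathcal B)$, where
\[
\mathcal B=\sqrt{\lambda_1}+\sum_j\sqrt{\ell_j}\,\psi_j(N_j).
\]

\paragraph{The first batch.} For $Z\sim\Poi(N)$, Markov's inequality applied to $e^{-Z}$ and $e^Z$ gives $\Pr[Z\le N/2-t]\le e^{-t}$ and $\Pr[Z\ge2N+t]\le e^{-t}$. Take $t=5j$ and sum over $j$. With probability at least $0.98$,
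\begin{equation}\label{eq:pilot}
N_j\le\widehat N_j\le4N_j+20j\quad\text{for all }j.
\end{equation}
Fix an outcome of the first batch with this property.

If $j\in\cK$ and $m_j^2\ge40j^5$, then $20j\le\widehat N_j/2$, so $\widehat N_j\le8N_j$. The condition $m_j^2\ge40j^5$ fails only for $j=O(1)$, and then $\sqrt{\ell_j}\,\psi_j(\widehat N_j)=O(\sqrt{\lambda_1})$. By \eqref{eq:regimes}, $m_l\delta_l/l=\sqrt{\ell_l}\,\psi_l(\widehat N_l)$ for $l\in\cK$. Since $\sum_{j\le l}m_j/j\le3m_l/l$, we conclude that
\begin{equation}\label{eq:budget}
\sum_{j\in\cK}\frac{m_j}{\omega_j}\le60\sum_{l\in\cK}\delta_l\sum_{j\le l}\frac{m_j}j\le180\sum_{l\in\cK}\sqrt{\ell_l}\,\psi_l(\widehat N_l)=O(\mathcal B).
\end{equation}

\paragraph{Bias.} If $j\notin\cK$, then $\ell_j=0$ or $N_j<m_j^2/j^4$. The triangle inequality, the bound $\|A\|_1\le\sqrt{\operatorname{rank}A}\,\|A\|_2$, and \eqref{eq:rank} and \eqref{eq:regimes} give
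\begin{equation}\label{eq:discard}
\Big|\|\sqrt\sigma\sqrt R\|_1-\|\sqrt{\tau_1}\sqrt R\|_1\Big|\le\sum_{j\notin\cK}\|\Pi_j\sqrt\sigma\sqrt R\|_1\le\sum_{j\notin\cK}\sqrt{2m_j\ell_jN_j}\le\sqrt2\,\mathcal B.
\end{equation}
Let $Y_j=(\sqrt R\tau_j\sqrt R)^{1/2}$. Then $Y_{J+1}=0$, and $Y_j=Y_{j+1}$ for $j\notin\cK$. Telescoping $\tr Y_1$ gives
\[
\|\sqrt{\tau_1}\sqrt R\|_1-f(R)=\sum_{j\in\cK}\big(\tr b_{\omega_j}(Y_j)-\tr b_{\omega_j}(Y_{j+1})\big).
\]
For $j\in\cK$, the matrix $Y_j^2-Y_{j+1}^2=\sqrt R\,\Pi_j\sigma\sqrt R$ is positive semidefinite of rank at most $2m_j$. List the eigenvalues $y_i$ of $Y_j$ and $y_i'$ of $Y_{j+1}$ in decreasing order, padded with zeros. Weyl's inequalities give $y_i\ge y_i'\ge y_{i+2m_j}$. By \cref{lem:smooth}, the $j$-th summand therefore lies in $[0,2\beta m_j/\omega_j]$. With \eqref{eq:budget} and \eqref{eq:discard}, this shows
\begin{equation}\label{eq:bias}
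|f(R)-\sqrt\nu\,\F(\rho,\sigma)|=O(\mathcal B).
\end{equation}

\paragraph{Variance.} For $j=\min\cK$, let $g_j=h_{\omega_j}$. For any other $j\in\cK$, let $g_j=h_{\omega_j}-h_{\omega_{j'}}$, where $j'$ is the predecessor of $j$ in $\cK$. We have $\tau_{j'+1}=\tau_j$, $\tau_{\max\cK+1}=0$ and $h_\omega(0)=0$, so summation by parts gives
\[
f=\sum_{j\in\cK}f_{g_j,\tau_j}.
\]
The numbers $\omega_j$ increase with $j$, so $\sup_{\mathbb R}|g_j^{(k)}|\le2\omega_j^{k-1}$ for $k\ge1$.

Fix $j\in\cK$, and write
\[
\omega=\omega_j,\qquad u=\omega\Delta_j=j/60,\qquad X=\sqrt{\tau_j}R\sqrt{\tau_j},\qquad B_k=\min\{1,\omega^2X/k^2\},
\]
where the minimum is applied to the eigenvalues. \cref{lem:var} below gives
\begin{equation}\label{eq:series}
\sd_R(f_{g_j,\tau_j})^2\le\frac1{\omega^2}\sum_{k\ge1}\frac{\big(\omega^2\tr(B_k\tau_j)+k\omega^2\ell_j\big)^k}{k!\,(k-1)!}.
\end{equation}
Let $l\in\cK$ with $l\ge j$. Since $0\preceq B_k\preceq I$ and $\operatorname{rank}B_k\le\operatorname{rank}R$, \eqref{eq:rank} gives $\tr(\Pi_lB_k)\le2m_l$. By \eqref{eq:pilot}, also $\tr(\Pi_lB_k)\le\omega^2\tr(\Pi_lX)/k^2\le\omega^2\ell_l\widehat N_l/k^2$. Hence
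\[
\omega^2\tr(B_k\Pi_l\sigma)\le\min\bigg\{2\omega^2\ell_lm_l,\frac{\omega^4\ell_l^2\widehat N_l}{k^2}\bigg\}\le2(\omega\delta_l)^2+\frac{(\omega\delta_l)^4}{k^2}.
\]
Summing over $l$ yields $\omega^2\tr(B_k\tau_j)\le2u^2+u^4/k^2$. Next, $j\in\cK$ implies $\Delta_j^2\ge\delta_j^2\ge\ell_jm_j/j^2$. As $j^3\le8m_j$, this gives $\omega^2\ell_j\le u^2j^2/m_j\le u$.

Put $t=u/k$, and use $k\le2^k$ and $k!\ge(k/e)^k$. The $k$-th term of the sum in \eqref{eq:series} is at most
\[
\big(2e^2(2t^2+t^4+t)\big)^k\le\big(60\max\{t,t^4\}\big)^k\le\frac{(60u)^k}{k!}+\bigg(\frac{(3u)^k}{k!}\bigg)^4.
\]
The sum is thus at most $e^{60u}+e^{12u}\le2e^j\le9m_j^2$. So $\sd_R(f_{g_j,\tau_j})\le3m_j/\omega_j$. Subadditivity and \eqref{eq:budget} give $\sd_R(f)=O(\mathcal B)$.

\paragraph{Conclusion.} By \cref{lem:obs} and Chebyshev's inequality, the measured value is within $4\sd_R(f)$ of $f(R)$ except with probability $1/16$. By \eqref{eq:bias}, the output then has error $O(\mathcal B/\sqrt n)$. The total failure probability is at most $0.1+0.02+1/16<1/3$. The theorem follows because $N_j\le n\tr(\Pi_j\rho)$. \qed

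\subsection{A variance bound weighted by the reference}

\begin{lemma}\label{lem:var}
Let $g$ be even, entire and real on $\mathbb R$, with $\sup_{\mathbb R}|g^{(k)}|\le2\omega^{k-1}$ for all $k\ge1$. Let $\tau,R\succeq0$, $X=\sqrt\tau R\sqrt\tau$ and $B_k=\min\{1,\omega^2X/k^2\}$. Then
\[
\sd_R(f_{g,\tau})^2\le\frac1{\omega^2}\sum_{k\ge1}\frac{\big(\omega^2\tr(B_k\tau)+k\omega^2\|\tau\|_\infty\big)^k}{k!\,(k-1)!}.
\]
\end{lemma}

\begin{proof}
\textbf{The derivatives.} Write $g(y)=\varphi(y^2)$. Let $\mathsf C_k$ be the sum of the permutation operators of the $(k-1)!$ cycles of length $k$ on $k$ factors. It is Hermitian, it commutes with all permutation operators, and $\tr(\mathsf C_kA^{\otimes k})=(k-1)!\tr A^k$. With contours taken to be large circles, set
\[
\Psi_k=\frac1{2\pi i}\oint\varphi'(w)\big((w-X)^{-1}\big)^{\otimes k}\,dw.
\]
We have $\frac d{dt}\tr\varphi(X+tE)=\frac1{2\pi i}\oint\varphi'(w)\tr\big((w-X-tE)^{-1}E\big)\,dw$. Differentiating $k-1$ more times at $t=0$ gives $\tr(\mathsf C_k\Psi_kE^{\otimes k})$. Therefore
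\[
D^kf_{g,\tau}(R)=\sqrt\tau^{\,\otimes k}\,\Psi_k\mathsf C_k\,\sqrt\tau^{\,\otimes k}.
\]
The operator $\mathsf C_k$ commutes with $\Psi_k$ and with all tensor powers, and $\Psi_k$ commutes with $X^{\otimes k}$. Cyclicity of the trace then gives
\begin{equation}\label{eq:exact}
\tr\big((D^kf_{g,\tau}(R))^2R^{\otimes k}\big)=\tr\big(\Psi_k^2X^{\otimes k}\cdot\tau^{\otimes k}\mathsf C_k^2\big).
\end{equation}
Here $\tau^{\otimes k}\mathsf C_k^2\succeq0$. So it suffices to bound $\Psi_k^2X^{\otimes k}$ in the semidefinite order, even though $X$ and $\tau$ need not commute.

\textbf{A scalar estimate.} Consider a tensor product of eigenvectors of $X$ with eigenvalues $y_1^2,\dots,y_k^2$, where $y_a\ge0$. The corresponding eigenvalue of $\Psi_k$ is the real number
\[
\Psi(y)=\frac1{2\pi i}\oint\frac{\varphi'(w)\,dw}{\prod_a(w-y_a^2)}=\frac12\cdot\frac1{2\pi i}\oint\frac{g'(z)\,dz}{\prod_a(z^2-y_a^2)}.
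\]
The factor $1/2$ appears because $w=z^2$ covers the circle twice. Let $S=\{a:y_a\ge k/\omega\}$. Multiply by $\prod_{a\in S}y_a$, and for each $a\in S$ use
\[
\frac{y_a}{z^2-y_a^2}=\frac12\bigg(\frac1{z-y_a}-\frac1{z+y_a}\bigg).
\]
This expresses $2\Psi(y)\prod_{a\in S}y_a$ as an average of signed divided differences of $g'$, each at $p=2k-|S|$ real nodes, possibly repeated. By the mean value theorem for divided differences, each has absolute value at most $\sup_{\mathbb R}|g^{(p)}|/(p-1)!$. Since $(p-1)!\ge(k-1)!\,k^{k-|S|}$, we get
\[
|\Psi(y)|\prod_{a=1}^ky_a\le\frac{\omega^{k-1}}{(k-1)!}\prod_{a\notin S}\frac{\omega y_a}k=\frac{\omega^{k-1}}{(k-1)!}\prod_{a=1}^k\min\Big\{1,\frac{\omega y_a}k\Big\}.
\]
Squaring gives
\begin{equation}\label{eq:order}
\Psi_k^2X^{\otimes k}\preceq\frac{\omega^{2k-2}}{((k-1)!)^2}B_k^{\otimes k}.
\end{equation}

\textbf{Counting cycles.} This step is the cycle moment bound of \cite{CGW26a}; see also \cite[Lemma 4.2]{CGW26b}. Let $A=\sqrt\tau B_k\sqrt\tau$, so that $0\preceq A\preceq\tau$. A permutation operator $P$ with $c(P)$ cycles satisfies
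\[
0\le\tr(A^{\otimes k}P)\le(\tr A)^{c(P)}\|\tau\|_\infty^{k-c(P)}.
\]
Each $P$ occurs at most $(k-1)!$ times in the expansion of $\mathsf C_k^2$. Also $\sum_Px^{c(P)}y^{k-c(P)}=\prod_{i=0}^{k-1}(x+iy)$. Thus
\begin{equation}\label{eq:cycles}
\tr\big(B_k^{\otimes k}\tau^{\otimes k}\mathsf C_k^2\big)=\tr(A^{\otimes k}\mathsf C_k^2)\le(k-1)!\,\big(\tr(B_k\tau)+k\|\tau\|_\infty\big)^k.
\end{equation}
Combine \eqref{eq:exact}, \eqref{eq:order} and \eqref{eq:cycles}, divide by $k!$, and sum over $k$.
\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. For every $\sigma$, $2\le s\le d$ and $n\ge1$, there is a threshold $t$ such that no test on $n$ samples distinguishes
\[
\F(\rho,\sigma)\le t-c\,\Phi_n(\sigma,s)\qquad\text{from}\qquad\F(\rho,\sigma)\ge t+c\,\Phi_n(\sigma,s)
\]
with probability at least $2/3$ for all such $\rho$ of rank at most $s$. In particular, $\mathsf E_n(\sigma,s)\ge c\,\Phi_n(\sigma,s)$.
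\end{theorem}

The proof uses the following hard pair for one block, which is constructed in \cref{sec:block}.

\begin{lemma}\label{lem:block}
There is a universal $c_1>0$ with the following property. For $j\ge4$ and $m_j^2/j^4\le M\le m_j^2$, there are random positive semidefinite matrices $W_0,W_1$ of size $m_j/2-1$ and numbers $t_0,t_1$ such that, with $\xi_b=W_b/\tr W_b$:
\begin{enumerate}
\item $\tr W_b\ge M/128$ always, and $\T(\E\Gamma(W_0),\E\Gamma(W_1))\le2^{-j}$;
\item $\E|\tr\sqrt{\xi_b}-t_b|\le4j$ for $b\in\{0,1\}$;
\item $t_1-t_0\ge c_1m_j/(jM^{1/4})\ge c_1\sqrt{m_j}/j$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:lower}}

Call $\gamma>0$ \emph{hard} if the conclusion holds with $\gamma$ in place of $c\,\Phi_n(\sigma,s)$. A positive number below a hard number is also hard. Fix a maximizer $(N_j)$ in \eqref{eq:Phi} and a large universal constant $j_0\ge4$. Let $\cJ=\{j_0\le j\le J:\ell_jN_j>0\}$. Since $\psi_j\le m_j^{3/2}$,
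\[
\Phi_n(\sigma,s)\le O\big(\sqrt{\lambda_1/n}\big)+\Sigma,\qquad\text{where}\quad\Sigma=\frac1{\sqrt n}\sum_{j\in\cJ}\sqrt{\ell_j}\,\psi_j(N_j).
\]
It suffices to show that constant multiples of $\sqrt{\lambda_1/n}$ and, if $\cJ\ne\emptyset$, of $\Sigma$ are hard.

\paragraph{The first term.} Let $p=1/(4n)$, and compare $\proj2$ with $p\proj1+(1-p)\proj2$. Their $n$-th tensor powers have trace distance at most $1/4$, so every test succeeds with average probability at most $5/8<2/3$. Their fidelities to $\sigma$ differ by
\[
\sqrt{\lambda_1p}-\sqrt{\lambda_2}\big(1-\sqrt{1-p}\big)\ge\sqrt{\lambda_1}(\sqrt p-p)\ge\tfrac14\sqrt{\lambda_1/n}.
\]
Hence $\frac18\sqrt{\lambda_1/n}$ is hard.

\paragraph{The two priors.} For $j\in\cJ$, put
\[
N_j'=\min\{N_j,m_j^2\},\qquad M_j=\max\{N_j',m_j^2/j^4\},\qquad p_j=\frac{N_j'}{1000n},
\]
and let $p_0=1-\sum_{j\in\cJ}p_j\ge0$. By \eqref{eq:regimes},
\begin{equation}\label{eq:match}
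\sqrt{N_j'}\cdot\frac{m_j}{jM_j^{1/4}}=\psi_j(N_j).
\end{equation}
Take $W_{b,j},\xi_{b,j},t_{b,j}$ from \cref{lem:block} with $M=M_j$, independently over $j$. Regard these matrices as acting on the span of $\{|i\rangle:m_j/2<i<m_j\}$. On this span, $A_j=\sum_{m_j/2<i<m_j}\sqrt{\ell_j/\lambda_i}\,\proj i$ is a contraction. As in \cite{LJ26}, define the channel
\[
\mathcal E_j(\xi)=A_j\xi A_j+\tr\big((I-A_j^2)\xi\big)\proj{m_j}.
\]
The two priors are the distributions of
\[
\rho_b=p_0\proj1+\sum_{j\in\cJ}p_j\,\mathcal E_j(\xi_{b,j}),\qquad b\in\{0,1\}.
\]
These states are supported on the first $m_J\le s$ basis vectors, so they have rank at most $s$.

\paragraph{Separation of the fidelities.} The summands of $\rho_b$ occupy disjoint sets of eigenvectors of $\sigma$. Hence
\[
\F(\rho_b,\sigma)=\sqrt{p_0\lambda_1}+\sum_{j\in\cJ}\sqrt{p_j\ell_j}\,\big(\tr\sqrt{\xi_{b,j}}+\chi_{b,j}\big),
\]
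where $\chi_{b,j}=(1-\tr(A_j^2\xi_{b,j}))^{1/2}\in[0,1]$. Let $F_b=\sqrt{p_0\lambda_1}+\sum_j\sqrt{p_j\ell_j}\,t_{b,j}$ and $\gamma=(F_1-F_0)/4$. By \cref{lem:block} and \eqref{eq:match}, we have $4\gamma\ge c_1\Sigma/\sqrt{1000}$.

Choose $j_0$ so that $500j\le c_1\sqrt{m_j}/j$ for all $j\ge j_0$. Then
\[
\E|\F(\rho_b,\sigma)-F_b|\le\sum_{j\in\cJ}5j\sqrt{p_j\ell_j}\le\frac{F_1-F_0}{100}=0.04\gamma.
\]
By Markov's inequality,
\begin{equation}\label{eq:sep}
\Pr\big[|\F(\rho_b,\sigma)-F_b|\le\gamma\big]\ge0.96.
\end{equation}

\paragraph{Indistinguishability.} Consider the following channel on $\bigotimes_{j\in\cJ}\Gamma(W_{b,j})$. It depends neither on $b$ nor on the matrices $W_{b,j}$. Draw $n$ independent labels from $\{0\}\cup\cJ$ with probabilities $p_j$. For label $0$, output $\proj1$. For a label $j\in\cJ$, apply $\mathcal E_j$ to an unused copy of $\xi_{b,j}$ from the $j$-th factor. If some factor runs out of copies, output a fixed state instead.

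For fixed matrices $W_{b,j}$, the trace distance between the output and $\rho_b^{\otimes n}$ is at most the probability of running out. The number $Q_j$ of labels equal to $j$ is binomial with mean at most $M_j/1000$. The number $V_j$ of available copies is an independent Poisson variable with mean at least $M_j/128$. Thus
\[
\Pr[Q_j>V_j]\le\E e^{Q_j-V_j}\le\exp\bigg(\frac{(e-1)M_j}{1000}-\frac{(1-e^{-1})M_j}{128}\bigg)\le e^{-M_j/1000}.
\]
Average over the priors, and use independence over $j$ and contractivity of the trace distance. For large enough $j_0$,
\begin{equation}\label{eq:close}
\T\big(\E\rho_0^{\otimes n},\E\rho_1^{\otimes n}\big)\le\sum_{j\ge j_0}\Big(2^{-j}+2e^{-m_j^2/(1000j^4)}\Big)\le0.1.
\end{equation}
By \eqref{eq:sep}, a valid test with threshold $t=(F_0+F_1)/2$ and margin $\gamma$ would identify $b$ with probability at least $0.96\cdot2/3=0.64$. By \eqref{eq:close}, no test exceeds $0.55$. So $\gamma$ is hard. \qed

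\subsection{The hard pair for one block}\label{sec:block}

We first need scalar distributions with matching moments. The construction is a variant of the one in \cite[Section 5.3]{LJ26}.

\begin{lemma}\label{lem:moments}
There is a universal $c_0>0$ such that, for every integer $K\ge2$, there are finitely supported distributions $\mu_0,\mu_1$ on $[0,K^2]$ with the same first $K$ moments, mean at most $1$, and $\E_{\mu_1}\sqrt x-\E_{\mu_0}\sqrt x\ge c_0$.
\end{lemma}

\begin{proof}
Let $\mathcal X=\{2,3\}\cup\{1^2,2^2,\dots,K^2\}$, and take the partial fraction expansion
\[
Q(t)=\frac1t\prod_{x\in\mathcal X}\frac1{1+t/x}=\sum_{x\in\mathcal X\cup\{0\}}\frac{\eta_x}{t+x}.
\]
Since $Q(t)=O(t^{-K-3})$ at infinity, $\sum_x\eta_xx^k=0$ for $0\le k\le K$. The residues are $\eta_0=1$ and $\eta_x=-\prod_{x'\in\mathcal X\setminus\{x\}}(1-x/x')^{-1}$. For $1\le l\le K$,
\[
\prod_{i\le K,\,i\ne l}\Big|1-\frac{l^2}{i^2}\Big|=\frac{(K-l)!\,(K+l)!}{2(K!)^2}\ge\frac12,\qquad\text{so}\qquad|\eta_{l^2}|\le\frac{12}{(l^2-2)(l^2-3)}.
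\]
Also $|\eta_2|$ and $|\eta_3|$ are bounded, because $\prod_{i\ge2}(1-3/i^2)>0$. Hence $\sum_x(1+x)|\eta_x|\le C_0$ for a universal $C_0\ge1$.

Next, we have $\sqrt x=\frac1\pi\int_0^\infty\frac x{t+x}\frac{dt}{\sqrt t}$ and $\sum_x\eta_x\frac x{t+x}=-tQ(t)$. As $\sum_{x\in\mathcal X}1/x<3$,
\[
-\sum_x\eta_x\sqrt x=\frac1\pi\int_0^\infty tQ(t)\frac{dt}{\sqrt t}\ge\frac1\pi\int_0^\infty e^{-3t}\frac{dt}{\sqrt t}=\frac1{\sqrt{3\pi}}.
\]
The positive and negative parts of $\eta$ have the same mass, which lies in $[1,C_0]$. Normalize them and rescale by $x\mapsto x/C_0$ to obtain $\mu_0$ and $\mu_1$, respectively.
\end{proof}

The next lemma is the Haar-random moment encoding of \cite{Wan26b} in the Poissonized form that we need.

\begin{lemma}\label{lem:hide}
Let $m\ge2$ and $a>0$. Let $\nu_0,\nu_1$ be finitely supported distributions on $\{z\ge0:|z-a|\le\frac12\sqrt{am}\}$ with the same first $K$ moments. Let $W_b$ be a matrix of size $2m-1$ with a Haar-random eigenbasis, with $m-1$ eigenvalues equal to $a$, and with $m$ further eigenvalues drawn independently from $\nu_b$. Then $\T(\E\Gamma(W_0),\E\Gamma(W_1))\le m2^{-K}$.
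\end{lemma}

\begin{proof}
First consider $A=aI_m+(z-a)\proj v$, where $z\sim\nu_b$ and $v$ is a Haar-random unit vector in $\mathbb C^m$. Let $\Omega_b=\E\Gamma(A)$ and $\Gamma_*=\Gamma(aI_m)$. Note that $\Gamma_*$ is a scalar on each direct summand. For two such matrices $A,A'$, summing over the number of copies gives
\[
\tr\big(\Gamma(A)\Gamma(A')\Gamma_*^{-1}\big)=e^{am-\tr A-\tr A'+\tr(AA')/a}=\exp\bigg(\frac{(z-a)(z'-a)|\langle v|v'\rangle|^2}a\bigg).
\]
We have $\E|\langle v|v'\rangle|^{2k}=\binom{m+k-1}{k}^{-1}\le k!/m^k$. By Cauchy--Schwarz and the matching moments,
\[
\|\Omega_0-\Omega_1\|_1^2\le\tr\big((\Omega_0-\Omega_1)^2\Gamma_*^{-1}\big)\le\sum_{k>K}\frac{\big(\E_{\nu_0}(z-a)^k-\E_{\nu_1}(z-a)^k\big)^2}{(am)^k}\le4\sum_{k>K}4^{-k}.
\]
So $\T(\Omega_0,\Omega_1)\le2^{-K}$.

Now change the law of the $m$ random eigenvalues from $\nu_0$ to $\nu_1$, one at a time. In one step, condition on the other $m-1$ random eigenvalues and collect them in a diagonal matrix $B$. By Haar invariance, the full matrix is distributed as $U(A\oplus B)U^\dagger$, with $A$ as above and $U$ an independent Haar-random unitary. Appending $\Gamma(B)$ to $\Gamma(A)$ and permuting all copies uniformly at random produces $\Gamma(A\oplus B)$, by the binomial expansion of $(A\oplus B)^{\otimes k}$. Applying the same random $U$ to every copy is also a channel. Each step therefore changes the averaged state by at most $\T(\Omega_0,\Omega_1)$.
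\end{proof}

\begin{proof}[Proof of \cref{lem:block}]
Set
\[
m=\frac{m_j}4,\qquad K=2j,\qquad a=\frac M{64m},\qquad\theta=\frac{\sqrt M}{16K^2}.
\]
Let $\nu_b$ be the law of $\theta x$ for $x\sim\mu_b$ from \cref{lem:moments}. Since $\sqrt M\le4m$, both $a$ and the support of $\nu_b$ lie in $[0,\sqrt M/16]$, and $\sqrt M/16=\frac12\sqrt{am}$. So \cref{lem:hide} supplies $W_0,W_1$ with $\T(\E\Gamma(W_0),\E\Gamma(W_1))\le m2^{-2j}\le2^{-j}$. Also $\tr W_b\ge a(m-1)\ge M/128$. This proves the first item.

The mean $\bar w=\E\tr W_b$ does not depend on $b$. The bound $\sqrt M\ge m_j/j^2$ gives $m\theta\le M/256$, and hence $m\theta\le\bar w\le M$. Define $t_b=\E\tr\sqrt{W_b}/\sqrt{\bar w}$. The third item follows from
\[
t_1-t_0\ge c_0m\sqrt{\theta/M}=\frac{c_0\,m_j}{32jM^{1/4}}.
\]

For the second item, $\E_{\mu_b}x\le1$ and $\E_{\mu_b}x^2\le K^2$ give
\[
\Var\bigg(\frac{\tr\sqrt{W_b}}{\sqrt{\bar w}}\bigg)\le\frac{m\theta}{\bar w}\le1,\qquad\Var\bigg(\frac{\tr W_b}{\bar w}\bigg)\le\frac{m\theta^2K^2}{\bar w^2}\le\frac{K^2}m.
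\]
Moreover,
\[
\bigg|\tr\sqrt{\xi_b}-\frac{\tr\sqrt{W_b}}{\sqrt{\bar w}}\bigg|=\tr\sqrt{\xi_b}\cdot\bigg|1-\sqrt{\frac{\tr W_b}{\bar w}}\bigg|\le\sqrt{2m}\,\bigg|1-\frac{\tr W_b}{\bar w}\bigg|.
\]
Thus $\E|\tr\sqrt{\xi_b}-t_b|\le\sqrt2K+1\le4j$.
\end{proof}

\section{Proofs of the Corollaries}\label{sec:eval}

By \cref{thm:main}, it suffices to evaluate $\Phi_n$ and solve for $n$.

\begin{proof}[Proof of \cref{cor:small}]
Only indices with $m_j\le q$ contribute to \eqref{eq:Phi}. Let $H'=\sum_{m_j\le q}\sqrt{\ell_j}\,m_j^{3/2}/j$. By monotonicity of $(\lambda_i)$, and up to constant factors, the $j$-th term of $H'$ is at least the part of $H$ with $m_j\le i<2m_j$ and at most the part with $m_j/2<i\le m_j$. So $H'=\Theta(H)$.

We always have $\Phi_n\le H'/\sqrt n$. Equality holds for $n\ge2q^2$, since we can then take $N_j=m_j^2$ whenever $m_j\le q$. For $\eps\le c'H/q$ with $c'$ small, a small constant multiple of $H^2/\eps^2$ lies in this range of $n$.
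\end{proof}

\begin{proof}[Proof of \cref{cor:rank}]
Since $m_j\ell_j\le1$ and $N_j\le n$,
\[
\Phi_n\le\sum_{m_j\le q}\frac1j\min\bigg\{\frac{\sqrt{m_j}}{n^{1/4}},\frac{m_j}{\sqrt n}\bigg\}=O(\phi),\qquad\phi=\frac1{\log2q}\min\bigg\{\frac{\sqrt q}{n^{1/4}},\frac q{\sqrt n}\bigg\}.
\]
If $\sigma$ is maximally mixed on $q$ dimensions, take $N_j=n$ for the index with $q/2<m_j\le q$. This gives $\Phi_n=\Omega(\min\{1,\phi\})$.
\end{proof}

\begin{proof}[Proof of \cref{cor:power}]
Let $n$ be large, $\Lambda=\log n$ and $p_j=N_j/n$. Up to constants depending on $\alpha$, the $j$-th term of $\Phi_n$ is
\[
\min\bigg\{m_j^{(1-\alpha)/2}\sqrt{p_j},\ \frac{m_j^{(2-\alpha)/2}p_j^{1/4}}{j\,n^{1/4}},\ \frac{m_j^{(3-\alpha)/2}}{j\sqrt n}\bigg\}.
\]
We split the indices into three ranges.
\begin{itemize}
\item For $m_j\le\sqrt n/2$, use the third entry. The sum is $O(n^{-1/2})$ if $\alpha>3$, $O(n^{-1/2}\log\Lambda)$ if $\alpha=3$, and $O(n^{(1-\alpha)/4}/\Lambda)$ if $\alpha<3$.
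\item For $\sqrt n/2<m_j\le\sqrt n\Lambda^2$, use the second entry. There are $O(\log\Lambda)$ such indices, all with $j=\Theta(\Lambda)$. The sum is $O(n^{(1-\alpha)/4}/\Lambda)$ if $\alpha>2$, and $O((n^{1/4}\Lambda)^{1-\alpha})$ if $\alpha<2$. If $\alpha=2$, H\"older's inequality gives $O(n^{-1/4}(\log\Lambda)^{3/4}/\Lambda)$.
\item For $m_j>\sqrt n\Lambda^2$, use the first entry. The sum is $O((n^{1/4}\Lambda)^{1-\alpha})$.
\end{itemize}

For matching lower bounds, take $p_1=1$ if $\alpha>3$. Otherwise assume $d\ge\sqrt n\Lambda^2$. If $2<\alpha\le3$, take $p_j=m_j^2/n$ on the first range. If $\alpha=2$, take $p$ uniform on the indices with $\sqrt n\le m_j\le\sqrt n\Lambda$; there $m_j^2/j^4\le N_j\le m_j^2$, so the second entry is the minimum. If $\alpha<2$, put all the weight on the last index of the second range. Altogether, $\Phi_n$ has order
\[
(n^{1/4}\Lambda)^{1-\alpha},\qquad\frac{(\log\Lambda)^{3/4}}{n^{1/4}\Lambda},\qquad\frac{n^{(1-\alpha)/4}}\Lambda,\qquad\frac{\log\Lambda}{\sqrt n},\qquad\frac1{\sqrt n}
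\]
in the five rows of \cref{tab}, respectively. Setting these equal to $\Theta(\eps)$ gives the last column. For $\alpha\le3$, the resulting $n$ satisfies $\sqrt n\Lambda^2=\eps^{-2/(\alpha-1)+o(1)}\le d$, as was assumed.
\end{proof}

\begin{thebibliography}{UNWT25}
\addcontentsline{toc}{section}{References}

\bibitem[BST26]{BST26} A.~Bakshi, A.~V.~Singh, and X.~Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.

\bibitem[CGW26a]{CGW26a} Z.~Chen, M.~Gao, and Q.~Wang. Optimal von Neumann entropy estimation. arXiv:2608.11151, 2026.

\bibitem[CGW26b]{CGW26b} Z.~Chen, M.~Gao, and Q.~Wang. Optimal trace distance estimation. arXiv:2611.32530, 2026.

\bibitem[CLO22]{CLO22} S.~Chen, J.~Li, and R.~O'Donnell. Toward instance-optimal state certification with incoherent measurements. In \emph{COLT}, 2022. arXiv:2102.13098.

\bibitem[CWZ25]{CWZ25} K.~Chen, Q.~Wang, and Z.~Zhang. A list of complexity bounds for property testing by quantum sample-to-query lifting. Preprint, 2025.

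\bibitem[GB10]{GB10} M.~Gu\c{t}\u{a} and C.~Butucea. Quantum $U$-statistics. \emph{Journal of Mathematical Physics}, 51:102202, 2010.

\bibitem[GP22]{GP22} A.~Gily\'en and A.~Poremba. Improved quantum algorithms for fidelity estimation. arXiv:2203.15993, 2022.

\bibitem[Joz94]{Joz94} R.~Jozsa. Fidelity for mixed quantum states. \emph{Journal of Modern Optics}, 41:2315--2323, 1994.

\bibitem[JVHW15]{JVHW15} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Transactions on Information Theory}, 61:2835--2885, 2015.

\bibitem[LJ26]{LJ26} G.~J.~Lee and S.~Jo. Fidelity estimation to a known quantum state is nearly quadratic in the smaller rank. arXiv:2608.01770, version of October 2026.

\bibitem[LT26]{LT26} A.~Lowe and X.~Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv:2606.23592, 2026.

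\bibitem[OW25]{OW25} R.~O'Donnell and C.~Wadhwa. Instance-optimal quantum state certification with entangled measurements. arXiv:2507.06010, 2025.

\bibitem[TWZ25]{TWZ25} E.~Tang, J.~Wright, and M.~Zhandry. Conjugate queries can help. Preprint, 2025.

\bibitem[Uhl76]{Uhl76} A.~Uhlmann. The ``transition probability'' in the state space of a $*$-algebra. \emph{Reports on Mathematical Physics}, 9:273--279, 1976.

\bibitem[UNWT25]{UNWT25} T.~Utsumi, Y.~Nakata, Q.~Wang, and R.~Takagi. Quantum algorithms for Uhlmann transformation. Preprint, 2025.

\bibitem[VV17]{VV17} G.~Valiant and P.~Valiant. An automatic inequality prover and instance optimal identity testing. \emph{SIAM Journal on Computing}, 46:429--455, 2017.

\bibitem[Wan26a]{Wan26a} Q.~Wang. Estimating fidelity to a reference quantum state. arXiv:2606.26034, 2026.

\bibitem[Wan26b]{Wan26b} Q.~Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600, 2026.

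\bibitem[WY16]{WY16} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62:3702--3720, 2016.

\end{thebibliography}

\end{document}
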